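\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathcal{W}^1}
\newcommand{\WW}{\mathcal{W}^1_{\mathcal{W}^1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\subjclass[2020]{05C80, 60E15, 62G10}
\keywords{graphon, motif, cut metric, Wasserstein distance, graph spectrum}
\title[Distinguishing Networks by Motifs]{Distinguishing Large Networks by Motifs: A Short Proof via the Birthday Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

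\begin{document}

\begin{abstract}
Two populations of weighted networks can be compared through the empirical distributions of a motif density. Haupt, Khatami, Schultz and Tran bound the cut distance between the underlying graphons from below by the Wasserstein distance between these distributions. We give a self-contained proof of their theorem in about one page. The birthday bound and Markov's inequality replace McDiarmid's inequality, Gaussian smoothing and the concentration theory of empirical measures. All constants are retained, the unspecified one can be taken to be $1$, and a sharper error term comes at no extra cost. The companion bound for spectra follows in a few lines when spectra are probability measures, and is false when they are counting measures.
\end{abstract}
\maketitle

\section{Introduction}

Suppose that we observe two groups of large weighted networks, such as the connectomes of patients and of controls, with no correspondence between their nodes. A simple way to compare the groups is to fix a small graph, a motif, and record its density in every network. Haupt, Khatami, Schultz and Tran, \cite[Theorem 1]{HKST}, give a guarantee for this procedure: if the two empirical distributions of densities are far apart, then with high probability so are the graphons that generated the data.

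Their proof passes from each empirical distribution to the true law of the density, and from that law to a point mass. The first passage uses a Gaussian smoothing argument adapted from \cite{HK} and the concentration theorem of Fournier and Guillin, \cite{FG}. The second uses injective densities, vertex exposure and McDiarmid's inequality, \cite{McD}. The Counting Lemma then compares the two point masses.

\subsection{Contributions}

We prove the same theorem (cf.\ Theorem \ref{thm:main1}) by going to the point masses directly. There are two observations. First, the distance from an empirical measure to a point mass is just an average of independent variables in $[0,1]$, so no theory of empirical measures is needed. Second, whenever the theorem asserts anything, these variables have mean at most $3n^{-1/3}$, where $n$ is the number of graphs per group. A small mean is all that Markov's inequality needs to give the required exponential tail, so no exponential concentration for a single graph is needed either. The bound on the mean comes from the chance that a few random nodes collide.

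The Counting Lemma is the only lemma of the original proof that remains. It is a limiting case of the theorem, and we include its short proof. No result from the literature is used as a black box.

We also settle the spectral bound \cite[Theorem 2]{HKST}, whose validity depends on a normalisation (cf.\ Theorem \ref{thm:main2} and Proposition \ref{prop:counting}).

\subsection{Related Literature}

The tools we use are classical. Lemma \ref{lem:birthday} is a weighted form of the bias and variance estimates of Lov\'asz and Szegedy, \cite[Lemma 2.4]{LS}. We follow their idea of using two copies of the motif, but treat bias and variance in one step. Lemma \ref{lem:counting} and its proof are \cite[Lemma 4.1]{LS}. Bounding an exponential by its chord before applying Markov's inequality is the method of Chernoff, \cite{Che}, and Hoeffding, \cite{Hoe}. Our contribution is to see that these tools suffice. We know of no earlier proof of Theorem \ref{thm:main1} other than the one in \cite{HKST}.

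Two nearby results do not directly give the theorem. The martingale tail bound for one graph, \cite[Theorem 2.5]{LS}, can be applied to all $2n$ graphs, but the union bound costs a factor of order $n$ in the failure probability. Concentration of the average density over several graphs is shown in \cite[Lemma 1]{RTMSS}, but a difference of averages bounds the Wasserstein distance only from below, and we need a bound from above.

For other approaches to inference from samples of unlabelled graphs, see \cite{MPOW,Dan}. A limit theory for measure-valued graphons is developed in \cite{ADW}.

\subsection{Organization}

Notation is fixed in \S\ref{sec:background}. We state the results in \S\ref{sec:main} and derive a test from them in \S\ref{sec:application}. The proofs follow the references, and \S\ref{sec:proof1} contains the entire proof of the main theorem.

\section{Background}\label{sec:background}

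A \emph{motif} is a finite simple graph $F$ with $e(F)\ge1$ edges. A \emph{weighted graph} $G$ on $[k]=\{1,\dots,k\}$ is a symmetric matrix $(G_{ab})$ with entries in $[0,1]$. A \emph{graphon} is a symmetric measurable function $W\colon[0,1]^2\to[0,1]$. The homomorphism densities of $F$ are
\begin{align*}
t(F,G)&=k^{-\abs{V(F)}}\sum_{\phi\colon V(F)\to[k]}\ \prod_{ab\in E(F)}G_{\phi(a)\phi(b)},\\
t(F,W)&=\int_{[0,1]^{V(F)}}\prod_{ab\in E(F)}W(x_a,x_b)\dd x.
\end{align*}
The cut norm is $\|D\|_\Box=\sup_{A,B}\abs{\int_{A\times B}D}$, with $A,B\subseteq[0,1]$ measurable. The cut distance $\delta_\Box(W,W')$ is the infimum of $\|W-W'\|_\Box$ over all relabellings of $W$ and $W'$ by invertible measure-preserving maps of $[0,1]$. Relabelling does not change $t(F,W)$.

\subsection{Decorated graphons}

\begin{definition}
A decorated graphon $\mathcal W$ assigns to each $(x,y)\in[0,1]^2$, symmetrically and measurably, a probability measure $\mathcal W(x,y)$ on $[0,1]$. Its expectation is the graphon $W(x,y)=\int z\,\mathcal W(x,y)(\mathrm dz)$. To sample $G\sim\G(k,\mathcal W)$, draw independent uniform points $U_1,\dots,U_k\in[0,1]$ and then, conditionally independently for $a\le b$, weights $G_{ab}=G_{ba}\sim\mathcal W(U_a,U_b)$.
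\end{definition}

The noise around $W$ is arbitrary and may depend on $(x,y)$. By construction, the restrictions of $G$ to disjoint sets of nodes are independent.

\subsection{Spectra and Wasserstein Distances}

For probability measures $\mu,\nu$ on $[-1,1]$, the distance $\W(\mu,\nu)$ is the infimum of $\E\abs{X-Y}$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. Pairing atoms with the same index shows that
\begin{equation}\label{eq:pairing}
\W\Big(\frac1n\sum_{i=1}^n\delta_{x_i},\ \frac1n\sum_{i=1}^n\delta_{y_i}\Big)\le\frac1n\sum_{i=1}^n\abs{x_i-y_i}.
\end{equation}
The distance $\WW$ between laws of random measures is defined in the same way, with cost $\W$.

The eigenvalues $\lambda_1,\dots,\lambda_k$ of the matrix $G/k$ satisfy
\begin{equation}\label{eq:frobenius}
\sum_{j}\lambda_j^2=k^{-2}\sum_{a,b}G_{ab}^2\le1.
\end{equation}
We write $\lambda(G)=\frac1k\sum_j\delta_{\lambda_j}$, which is a probability measure on $[-1,1]$.

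\section{Distinguishing Graphons: Main Results}\label{sec:main}

Let $k,n\in\N$, and let $\mathcal W,\mathcal W'$ be decorated graphons with expectations $W,W'$. Let $G_1,\dots,G_n$ be i.i.d.\ samples from $\G(k,\mathcal W)$, and let $G'_1,\dots,G'_n$ be i.i.d.\ samples from $\G(k,\mathcal W')$. The two groups need not be independent of each other. For a motif $F$, put
\[
\bar t=\frac1n\sum_{i=1}^n\delta_{t(F,G_i)},\qquad
\bar t'=\frac1n\sum_{i=1}^n\delta_{t(F,G'_i)}.
\]

\begin{restatable}{theorem}{mainone}\label{thm:main1}
With probability at least $1-2\exp\big(-\frac{kn^{-2/3}}{2e(F)^2}\big)-2e^{-0.09n^{2/3}}$,
\[
\delta_\Box(W,W')\ge e(F)^{-1}\big(\W(\bar t,\bar t')-9n^{-1/3}\big).
\]
\end{restatable}

This is \cite[Theorem 1]{HKST}, with the absolute constant $c$ in its last exponent equal to $1$. We have corrected two misprints. The distance is printed there as $\W(t,\bar t)$. Also, the first exponent lacks its minus sign, which would make the probability bound negative and the statement empty. We restore the same sign in the next theorem.

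For spectra, put $\bar\lambda=\frac1n\sum_i\delta_{\lambda(G_i)}$ and $\bar\lambda'=\frac1n\sum_i\delta_{\lambda(G'_i)}$.

\begin{restatable}{theorem}{maintwo}\label{thm:main2}
Let $v\in\N$. With probability at least $1-2v\exp\big(-\frac{kn^{-2/3}}{2v^2}\big)-2ve^{-0.09n^{2/3}}$,
\[
\delta_\Box(W,W')\ge\frac{1}{2v^2(4e)^v}\Big(\WW(\bar\lambda,\bar\lambda')-\frac3{\pi v}-18v(4e)^vn^{-1/3}\Big).
\]
\end{restatable}

In \cite{HKST}, Wasserstein distances are defined for probability measures, whereas the spectrum is introduced as a counting measure. So \cite[Theorem 2]{HKST} has two readings. Theorem \ref{thm:main2} is the first. Our proof shows that it is uninformative: its right-hand side is negative whenever its probability bound is positive. The second reading uses $k\lambda(G)$, which multiplies the transport cost by $k$, and it is false.

\begin{proposition}\label{prop:counting}
If $\WW(\bar\lambda,\bar\lambda')$ is replaced by $k\,\WW(\bar\lambda,\bar\lambda')$, then Theorem \ref{thm:main2} fails for every $v$, even with any other positive constant in place of $0.09$.
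\end{proposition}

Eigenvalues can still be used to distinguish graphons. The cycle of length $\ell\ge3$ has density $t(C_\ell,G)=\sum_j\lambda_j^\ell$, so Theorem \ref{thm:main1} applies to these power sums.

\section{An Application: Testing Equality of Graphons}\label{sec:application}

The proof of Theorem \ref{thm:main1} has a free parameter. Another choice of it gives a confidence bound at any level, with no relation required between $k$ and $n$.

\begin{corollary}\label{cor:test}
For $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
\W(\bar t,\bar t')\le e(F)\,\delta_\Box(W,W')+\frac{9e(F)}{\sqrt k}+\frac2n\log_2\frac2\alpha.
\]
\end{corollary}

Rejecting the hypothesis $\delta_\Box(W,W')=0$ when $\W(\bar t,\bar t')$ exceeds the sum of the last two terms is therefore a test of level $\alpha$, whatever the noise in the two groups.

\section{Conclusion}

The motif bound of \cite{HKST} rests on three facts: disjoint parts of one sample are independent, different samples in a group are independent, and motif densities are Lipschitz in the cut metric. The first makes the typical error small, and the second turns this into an exponential tail. The same argument covers graphs of different sizes, with $k$ the smallest size.

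\section{Proof of Theorem \ref{thm:main1}}\label{sec:proof1}
\mainone*

Throughout this section, $m=e(F)$.

\subsection{Auxiliary Results}

\begin{lemma}\label{lem:birthday}
If $G\sim\G(k,\mathcal W)$, then $\E\abs{t(F,G)-t(F,W)}\le3m/\sqrt k$.
\end{lemma}

\begin{proof}
Isolated nodes of $F$ affect neither density, so we may assume that $F$ has $r\le2m$ nodes. For $\phi\colon V(F)\to[k]$, put
\[
Y_\phi=\Big(\prod_{ab\in E(F)}G_{\phi(a)\phi(b)}\Big)-t(F,W)\in[-1,1].
\]
If $\phi$ is injective, the product has conditional mean $\prod_{ab}W(U_{\phi(a)},U_{\phi(b)})$ given $U_1,\dots,U_k$, and so $\E Y_\phi=0$.

Now choose $\phi$ and $\psi$ uniformly, independently of each other and of $G$. Conditionally on any choice whose $2r$ values are all distinct, $Y_\phi$ and $Y_\psi$ are independent and centred. For any other choice, $Y_\phi Y_\psi\le1$. Since $t(F,G)-t(F,W)$ is the average of $Y_\phi$ over $\phi$,
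\[
\E\big(t(F,G)-t(F,W)\big)^2=\E[Y_\phi Y_\psi]\le\Prob[\text{two values coincide}]\le\binom{2r}{2}\frac1k\le\frac{8m^2}{k}.
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}[Counting Lemma, {\cite[Lemma 4.1]{LS}}]\label{lem:counting}
$\abs{t(F,W)-t(F,W')}\le m\,\delta_\Box(W,W')$.
\end{lemma}

\begin{proof}
In the integral defining $t(F,W)$, replace $W$ by $W'$ one edge at a time. At the edge $ab$, fix all variables except $x_a$ and $x_b$. No other edge contains both $a$ and $b$, so the change has the form
\[
\iint f(x_a)\,g(x_b)\,(W-W')(x_a,x_b)\dd x_a\dd x_b,\qquad 0\le f,g\le1.
\]
This is the average over $(p,q)\in[0,1]^2$ of the integral of $W-W'$ on $\{f>p\}\times\{g>q\}$, so its absolute value is at most $\|W-W'\|_\Box$. Integrate over the other variables, sum over the $m$ edges, and take the infimum over relabellings.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main1}}

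\begin{proof}
Let $S=\sum_{i=1}^n\abs{t(F,G_i)-t(F,W)}$, and define $S'$ likewise for the second group. By \eqref{eq:pairing}, the triangle inequality and Lemma \ref{lem:counting},
\[
\W(\bar t,\bar t')\le m\,\delta_\Box(W,W')+\frac{S+S'}{n}.
\]
The summands of $S$ are independent and lie in $[0,1]$, where $2^z\le1+z$. So Lemma \ref{lem:birthday} gives $\E\,2^S\le(1+3m/\sqrt k)^n\le e^{3mn/\sqrt k}$, and the same holds for $S'$. If $S+S'>n\varepsilon$, then one of $2^S,2^{S'}$ exceeds $2^{n\varepsilon/2}$. Hence, by Markov's inequality, for every $\varepsilon>0$,
\begin{equation}\label{eq:tail}
\Prob\big[\W(\bar t,\bar t')>m\,\delta_\Box(W,W')+\varepsilon\big]\le2\,e^{3mn/\sqrt k}\,2^{-n\varepsilon/2}.
\end{equation}

If $k<m^2n^{2/3}$, the probability claimed in the theorem is less than $1-2e^{-1/2}<0$, and there is nothing to prove. Otherwise $m/\sqrt k\le n^{-1/3}$, and for $\varepsilon=9n^{-1/3}$ the right-hand side of \eqref{eq:tail} is at most
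\[
2\exp\big(-(4.5\ln2-3)\,n^{2/3}\big)\le2e^{-0.09n^{2/3}},
\]
because $4.5\ln 2>3.1$.
\end{proof}

Corollary \ref{cor:test} is \eqref{eq:tail} with $\varepsilon=9m/\sqrt k+\frac2n\log_2\frac2\alpha$.

\section{Proof of Theorem \ref{thm:main2}}
\maintwo*

\begin{proof}
If $k<n^{2/3}$, the claimed probability is less than $1-2e^{-1/2}<0$, so assume $k\ge n^{2/3}$. For any weighted graphs $G,G'$ on $[k]$, \eqref{eq:pairing}, the Cauchy--Schwarz inequality and \eqref{eq:frobenius} give
\[
\W(\lambda(G),\lambda(G'))\le\frac1k\sum_{j=1}^k\big(\abs{\lambda_j}+\abs{\lambda'_j}\big)\le\frac2{\sqrt k}\le2n^{-1/3}.
\]
Thus $\WW(\bar\lambda,\bar\lambda')\le2n^{-1/3}$ for every outcome, and the asserted lower bound on $\delta_\Box(W,W')$ is negative.
\end{proof}

\section{A Counterexample for Counting Measures}

\begin{proof}[Proof of Proposition \ref{prop:counting}]
We use the standard fourth moment method. Take $\mathcal W\equiv\frac12(\delta_0+\delta_1)$ and $\mathcal W'\equiv\delta_0$. Write $\|M\|_*$ for the trace norm of a symmetric matrix, that is, the sum of the absolute values of its eigenvalues. Every $\lambda(G'_i)$ equals $\delta_0$, so
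\[
k\,\WW(\bar\lambda,\bar\lambda')=\frac1{nk}\sum_{i=1}^n\|G_i\|_*.
\]

Write $G_i=(J+R_i)/2$, where $J$ is the all-ones matrix. Then $R=R_i$ is symmetric, with independent uniform signs on and above the diagonal. Each diagonal entry of $R^2$ equals $k$, and each other entry is a sum of $k$ centred, pairwise uncorrelated signs. Therefore $\tr R^2=k^2$ and $\E\tr R^4\le2k^3$. H\"older's inequality for the eigenvalues gives
\[
\|R\|_*\ge(\tr R^2)^{3/2}(\tr R^4)^{-1/2}=k^3(\tr R^4)^{-1/2}.
\]
By Markov's inequality, $\frac1n\sum_i\tr R_i^4\le4k^3$ with probability at least $1/2$. On this event, convexity of $x^{-1/2}$ gives $\frac1n\sum_i\|R_i\|_*\ge k^{3/2}/2$. Since $\|J\|_*=k$, it follows that
\begin{equation}\label{eq:large}
\Prob\Big[k\,\WW(\bar\lambda,\bar\lambda')\ge\frac{\sqrt k}{4}-\frac12\Big]\ge\frac12.
\end{equation}

Now fix $v$ and a constant $c>0$ in place of $0.09$. Choose $n$ with $2ve^{-cn^{2/3}}<1/4$, and let $k\to\infty$. The probability claimed by the modified theorem eventually exceeds $1/2$. As $\delta_\Box(W,W')\le1$, its inequality bounds $k\,\WW(\bar\lambda,\bar\lambda')$ by a quantity independent of $k$. This contradicts \eqref{eq:large}.
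\end{proof}

\end{document}
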